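\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cX}{{\mathcal X}}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$ \par\medskip}

\begin{document}

\begin{center}
{\Large\bf A short proof of the optimality of French thinning\\[.05in]
for Poisson births and logistic growth}\\[.25in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract} \noindent
We consider a Markov decision problem in which a finite marked point
pattern is thinned repeatedly, for a discounted reward proportional to the
sum of the removed marks. For Poisson births, independent deaths and
logistic growth, Van Lieshout calculated the optimal reward and showed that
it is attained by removing the points whose mark has reached a threshold.
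We obtain both statements from one telescoping sum, without dynamic
programming or any general theorem on decision processes. The same sum
gives the optimal reward over finite horizons and recovers the known bounds
for hard core births. We also express the threshold of the Poisson model
in closed form.
\end{abstract}

\section{Introduction}
\label{S:intro}

In a Markov decision process \cite{Pute94}, a controller observes a state
$X_i$ at each time $i \in \oN_0$, chooses an action $Y_i$ and receives a
reward $r(X_i,Y_i)$. The pair $(X_i,Y_i)$ determines the law of the next
state. The actions are chosen by a policy $\phi$, which may randomise and
may use everything observed so far. Given a discount factor
$0 \leq \alpha < 1$ and an initial state $\xx$, the problem is to find the
supremum $v^*_\alpha(\xx)$ over all policies of
\begin{equation}
\label{e:value}
v_\alpha^\phi(\xx) = \EE^\phi \left[ \sum_{i=0}^\infty
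  \alpha^i r(X_i,Y_i) \,\Big|\, X_0 = \xx \right],
\end{equation}
as well as a policy that attains it.

Van Lieshout \cite{Lies24} posed this problem for a forest, represented as
a pattern of tree locations marked by size. Earlier simulations
\cite{Franetal20} had favoured French thinning, that is, felling the large
trees. Theorem~1 of \cite{Lies24} confirms that this is optimal when births
are Poisson, deaths are independent and growth is logistic, and gives
formulae for $v^*_\alpha$ and the felling threshold. (Numbering and
comparisons refer to the arXiv version of that paper.) We know of no proof
other than the original one, which has three stages. First the finite
horizon problems are solved by induction. Then the horizon is sent to
infinity, and the limit is identified with $v^*_\alpha$ through the theory
of Bertsekas and Shreve \cite[Chapter~9]{BertShrev78} for unbounded rewards
on Borel spaces. Finally, the reward of French thinning is calculated
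separately, generation by generation, and found to equal the limit.

In this paper, we replace the three stages by a single inequality, which
holds under every policy and is an equality under French thinning. Summing
it over time proves the theorem. No reduction to Markov policies is needed,
and the only probabilistic input is the mean of a sum over the points after
one transition.

The principle of verifying optimality in this way is classical. It can be
found in the work of Dubins and Savage \cite{DubiSava65} and Blackwell
\cite{Blac67}, and the same telescoping underlies reward shaping
\cite{Ngetal99}. We apply it to the function $s$ of \cite{Lies24}, which is
the value of an optimal stopping problem \cite{Chowetal71} for one tree.
The equivalence (\ref{e:equiv}) below and the finite horizon form of the
recursion (\ref{e:rec}) already occur in Van Lieshout's induction step. Our
contribution is to show that these two facts about a single mark suffice.

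The paper is arranged as follows. Section~\ref{S:Poisson} describes the
Poisson model, proves the theorem, and then treats finite horizons and the
closed form of the threshold. Section~\ref{S:hardcore} applies the argument
to hard core births, and Section~\ref{S:concl} reviews which assumptions
were used.

\section{Poisson births with logistic growth}
\label{S:Poisson}

\subsection{Description of the model}
\label{S:model}

Let $W \subset \oR^2$ be a compact set of area $|W|$. Fix
$K, R, \beta, \lambda > 0$, $p_d \in (0,1)$ and a probability measure $\nu$
on $[0,K]$. The state space $\cX$ is the family of finite simple patterns
of marked points $(x,m)$ with $x \in W$ and $m \in [0,K]$. An action is the
subset $Y_i \subset X_i$ of points to be retained, and it earns
\[
r(X_i,Y_i) = R \sum_{(x,m) \in X_i \setminus Y_i} m .
\]
Marks follow the logistic curve: for $n \in \oN_0$, put $g^{(n)}(0) = 0$ and
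\begin{equation}
\label{e:growth}
g^{(n)}(m) = \frac{K}{1 + \left( \frac{K}{m} - 1 \right) e^{-n\lambda}}
 = \frac{Km}{m (1 - e^{-n\lambda}) + K e^{-n\lambda}},
\quad 0 < m \leq K .
\end{equation}
The map $g = g^{(1)}$ multiplies $K/m - 1$ by $e^{-\lambda}$, so $g^{(n)}$
is its $n$-fold composition.

Given the history $(X_0, Y_0, \dots, X_i, Y_i)$, the pattern $X_{i+1}$
consists of
\begin{itemize}
\item survivors: each $(x,m) \in Y_i$ independently dies with probability
      $p_d$ and otherwise becomes $(x, g(m))$;
\item newborns: a Poisson process of intensity $\beta$ on $W$, with
      independent marks of law $\nu$.
\end{itemize}

Throughout, policies may be randomised and history dependent, and $\EE$
denotes expectation under the policy at hand, started from a pattern $\xx$
with $n(\xx)$ points. We abbreviate
\[
q = \alpha (1 - p_d)
\]
and read $0^0$ as $1$. The following lemma is all that we need to know
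about the births and deaths.

\begin{res}
\label{L:mean}
Let $f : [0,K] \to [0,K]$ be measurable and $i \in \oN_0$. Under any policy,
$\EE \sum_{(x,m) \in X_i} f(m) \leq K ( n(\xx) + i \beta |W| )$ and
\begin{equation}
\label{e:mean}
\alpha \, \EE \sum_{(x,m) \in X_{i+1}} f(m) =
\EE \sum_{(x,m) \in Y_i} q f(g(m)) + \alpha \beta |W| \int_0^K f \, d\nu .
\end{equation}
\end{res}

\begin{proof}
On average $\beta |W|$ points are born in each transition, which gives the
bound. Given the history up to and including $Y_i$, a point $(x,m) \in Y_i$
adds $f(g(m))$ to the sum over $X_{i+1}$ with probability $1 - p_d$, and
the newborns add $\beta |W| \int f d\nu$ on average. Take expectations and
multiply by $\alpha$.
\end{proof}

\subsection{Optimal thinning and its reward}
\label{S:optimal}

By {\em French thinning at level $d$} we mean removing exactly those points
whose mark is at least $d$.

\begin{thm}[Van Lieshout]
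\label{t:main}
Consider the model of Section~\ref{S:model} with $0 \leq \alpha < 1$, and set
\[
s(m) = \sup_{n \in \oN_0} q^n g^{(n)}(m), \qquad
d^*_\alpha = \sup_{n \in \oN_0}
  K \, \frac{q^n - e^{-n\lambda}}{1 - e^{-n\lambda}},
\]
where the term $n = 0$ in $d^*_\alpha$ is read as zero. Then, for all
$\xx \in \cX$,
\begin{equation}
\label{e:optimal}
v^*_\alpha(\xx) = R \sum_{(x,m) \in \xx} s(m)
 + R \beta |W| \sum_{k=1}^\infty \alpha^k \int_0^K s \, d\nu ,
\end{equation}
and this reward is attained by French thinning at level $d^*_\alpha$ at
all times.
\end{thm}

\begin{proof}
Clearly $s$ is measurable with values in $[0,K]$. Splitting off the term
$n = 0$ in its definition gives
\begin{equation}
\label{e:rec}
s(m) = \max \{ m, \; q \, s(g(m)) \} .
\end{equation}
For $m > 0$ and $n \geq 1$, by (\ref{e:growth}),
\begin{equation}
\label{e:equiv}
q^n g^{(n)}(m) \leq m \quad \Longleftrightarrow \quad
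m \geq K \, \frac{q^n - e^{-n\lambda}}{1 - e^{-n\lambda}} .
\end{equation}
Hence the maximum in (\ref{e:rec}) equals its first entry if
$m \geq d^*_\alpha$ and its second entry if $m < d^*_\alpha$. This is also
true for $m = 0$, where both entries vanish.

Now take any policy. Bound $s(m)$ from below by the first entry for the
removed points and by the second for the retained ones:
\begin{equation}
\label{e:key}
\sum_{(x,m) \in X_i \setminus Y_i} m \; + \sum_{(x,m) \in Y_i} q \, s(g(m))
\; \leq \sum_{(x,m) \in X_i} s(m),
\end{equation}
with equality under French thinning at level $d^*_\alpha$. Put
$u_i = \alpha^i \, \EE \sum_{(x,m) \in X_i} s(m)$. On multiplying
(\ref{e:key}) by $\alpha^i$, taking expectations and using (\ref{e:mean}),
we obtain
\begin{equation}
\label{e:telescope}
\alpha^i \, \EE \sum_{(x,m) \in X_i \setminus Y_i} m \; \leq \;
u_i - u_{i+1} + \alpha^{i+1} \beta |W| \int_0^K s \, d\nu .
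\end{equation}
Since $0 \leq u_i \leq \alpha^i K ( n(\xx) + i \beta |W| ) \to 0$, the
differences $u_i - u_{i+1}$ add up to $u_0 = \sum_{(x,m) \in \xx} s(m)$.
Summing (\ref{e:telescope}) over $i \in \oN_0$ and multiplying by $R$
therefore shows that $v^\phi_\alpha(\xx)$ is at most the right hand side of
(\ref{e:optimal}), with equality under French thinning at level
$d^*_\alpha$.
\end{proof}

Without discounting, the optimal reward is infinite provided that
$|W| \int m \, d\nu(m) > 0$, because always removing every point earns
$R \beta |W| \int m \, d\nu(m)$ on average at each time $i \geq 1$.

The finite horizon results of \cite{Lies24} follow in the same way, and
the thresholds can be simplified. For $n \in \oN$, let $v_n(\xx)$ be the
supremum over all policies of $\EE \sum_{i=0}^{n-1} \alpha^i r(X_i,Y_i)$.
Set $s_0 = 0$ and
\[
s_n(m) = \max_{0 \leq j < n} q^j g^{(j)}(m), \qquad
d_n = \max_{0 \leq j < n} K \, \frac{q^j - e^{-j\lambda}}{1 - e^{-j\lambda}},
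\]
again reading the term $j = 0$ in $d_n$ as zero.

\begin{cor}
\label{c:finite}
Under the assumptions of Theorem~\ref{t:main}, for $n \in \oN$ and
$\xx \in \cX$,
\begin{equation}
\label{e:finite}
v_n(\xx) = R \sum_{(x,m) \in \xx} s_n(m)
 + R \beta |W| \sum_{k=1}^{n-1} \alpha^k \int_0^K s_{n-k} \, d\nu ,
\end{equation}
which is attained by French thinning at level $d_{n-i}$ at time $i$.
Moreover, $d_1 = 0$ and
\begin{equation}
\label{e:closed}
d_2 = d_3 = \dots = d^*_\alpha = K \max \left\{ 0, \,
  \frac{\alpha (1 - p_d) - e^{-\lambda}}{1 - e^{-\lambda}} \right\} .
\end{equation}
\end{cor}

\begin{proof}
For $k \geq 1$ we have $s_k(m) = \max \{ m, \, q \, s_{k-1}(g(m)) \}$. By
(\ref{e:equiv}), the maximum equals its first entry if $m \geq d_k$ and its
second otherwise. Thus, for $i < n$, (\ref{e:key}) holds with $s_{n-i-1}$
on the left and $s_{n-i}$ on the right, and is an equality for the stated
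policy. With $u_i = \alpha^i \, \EE \sum_{(x,m) \in X_i} s_{n-i}(m)$, we
get (\ref{e:telescope}) with integrand $s_{n-i-1}$. Sum over $i < n$ and
note that $u_n = 0$ to obtain (\ref{e:finite}).

For (\ref{e:closed}), write $\rho = e^{-\lambda}$. If $j \geq 1$, then
\[
\frac{q^j - \rho^j}{1 - \rho^j} = \frac{q - \rho}{1 - \rho} \cdot
\frac{\sum_{l=0}^{j-1} q^{j-1-l} \rho^l}{\sum_{l=0}^{j-1} \rho^l},
\]
and the last factor lies in $[0,1]$. So every term in $d_n$ and
$d^*_\alpha$ lies between the terms with indices $0$ and $1$.
\end{proof}

In particular, one threshold serves at all times except the last of a
finite horizon, when all points are removed. By (\ref{e:equiv}) and
(\ref{e:closed}), a positive mark has reached this threshold precisely when
$q \, g(m) \leq m$. It is therefore enough to look one step ahead, as in
the monotone case of optimal stopping \cite{Chowetal71}.

\section{Hard core births with general growth}
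\label{S:hardcore}

The second model of \cite{Lies24} differs from the first in three respects.
The states are patterns whose points are more than $K$ apart. The growth
function is any continuous $g : [0,K] \to [0,K]$ with $g(m) \geq m$, and
$g^{(n)}$ is its $n$-fold composition. Lastly, births are proposed by a
hard core process on $W$ with hard core distance $K$ and constant intensity
$\beta$, marked independently according to $\nu$, and a proposal is
discarded if it lies within distance $K$ of a point of $Y_i$.

Define $v_n$ and $s_n$ as before. Write $b(x,K)$ for the closed disc of
radius $K$ around $x$ and put $c(x) = \alpha K \beta \, |b(x,K) \cap W|$,
$\tilde s_0 = 0$ and, for $n \in \oN$,
\[
\tilde s_n(x,m) = \max_{0 \leq j < n} \left\{
  q^j g^{(j)}(m) - c(x) \sum_{l=0}^{j-1} q^l \right\} .
\]
Also let $I(f) = \beta \int_W \int_0^K f(w,m) \, d\nu(m) \, dw$. The next
result is \cite[Theorem~2]{Lies24}, where the optimal $n$-step reward $v_n$
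is introduced through its dynamic programming recursion. The estimate for
the discarded points is taken from the proof given there.

\begin{thm}[Van Lieshout]
\label{t:hardcore}
Consider the hard core model with $0 \leq \alpha < 1$. For every state
$\xx$ and $n \in \oN$, $v_n(\xx)$ is at most the right hand side of
(\ref{e:finite}), and
\[
v_n(\xx) \geq R \sum_{(x,m) \in \xx} \tilde s_n(x,m)
 + R \sum_{k=1}^{n-1} \alpha^k I(\tilde s_{n-k}) .
\]
\end{thm}

\begin{proof}
Let $f : W \times [0,K] \to [0,K]$ be measurable. Given the history up to
and including $Y_i$, the sum of $f$ over the proposed births has mean
$I(f)$, of which the discarded points account for at most
$K \beta \sum_{(x,m) \in Y_i} |b(x,K) \cap W|$. Therefore
\begin{align*}
\EE \sum_{(x,m) \in Y_i} \left[ q f(x,g(m)) - c(x) \right]
 & \leq \alpha \, \EE \sum_{(x,m) \in X_{i+1}} f(x,m) - \alpha I(f) \\
 & \leq \EE \sum_{(x,m) \in Y_i} q f(x,g(m)) .
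\end{align*}
The upper bound follows as in Corollary~\ref{c:finite}, with the second
inequality in place of (\ref{e:mean}).

For the lower bound, note that $\tilde s_k$ takes values in $[0,K]$ and that
\[
\tilde s_k(x,m) = \max \{ m, \; q \, \tilde s_{k-1}(x,g(m)) - c(x) \},
\quad k \geq 1 .
\]
At time $i < n$, remove the points for which $\tilde s_{n-i}(x,m) = m$. Then
\[
\sum_{(x,m) \in X_i \setminus Y_i} m \; + \sum_{(x,m) \in Y_i}
 \left[ q \, \tilde s_{n-i-1}(x,g(m)) - c(x) \right]
 = \sum_{(x,m) \in X_i} \tilde s_{n-i}(x,m) .
\]
With $u_i = \alpha^i \, \EE \sum_{(x,m) \in X_i} \tilde s_{n-i}(x,m)$, the
first inequality above, applied to $f = \tilde s_{n-i-1}$, yields
\[
\alpha^i \, \EE \sum_{(x,m) \in X_i \setminus Y_i} m \; \geq \;
 u_i - u_{i+1} + \alpha^{i+1} I(\tilde s_{n-i-1}) .
\]
Sum over $i < n$, use $u_n = 0$ and multiply by $R$.
\end{proof}

As the rewards are non-negative, $v_n(\xx)$ increases to $v^*_\alpha(\xx)$.
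The functions $s_n$ and $\tilde s_n$ increase with $n$ too, so both bounds
pass to the infinite horizon by monotone convergence.

\section{Conclusion}
\label{S:concl}

For Poisson births, independent deaths and logistic growth, we derived the
optimal reward and the optimality of French thinning by summing inequality
(\ref{e:key}) over time. The argument shows what each assumption is for.
Births and deaths enter only through the first moments in
Lemma~\ref{L:mean}. Hence Theorem~\ref{t:main} remains true when deaths are
correlated, as they would be in a storm, as long as each retained point
survives with conditional probability $1 - p_d$ given the history. The
logistic form of the growth is used only in (\ref{e:equiv}), to show that
the marks at which to fell are those above a threshold.

When points interact, the value of a pattern need no longer be a sum over
its points, and for hard core births the method gives bounds only. It would
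be interesting to know whether adding terms for pairs of points to $u_i$
narrows the gap between them.

\end{document}
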